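\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RI}{\mathsf{RI}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\node}[1]{\langle #1\rangle}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Live}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Trading colors for nodes in parity games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many colors of a parity game can be removed by a transformation that may enlarge the game graph, but must preserve the winner for \emph{all} ownership structures. Each new node has a fixed owner or inherits the owner of an original node; nothing else is assumed. Such translations are known to reach two colors at a quasi-polynomial cost in size. We show that, in the worst case, a polynomial cost buys very little. For every large $d$ we construct a colored graph with maximal color at most $d$ and $d^{O(1)}$ nodes whose polynomial-size translations all need $d/(\log d)^{O(1)}$ colors. For fixed $\eps>0$, its translations with $d^{1-\eps}$ colors need $d^{\Omega(\log d/\log\log d)}$ nodes, although $d^{O(\log d)}$ nodes suffice for two colors. We derive the same trade-off for deterministic parity automata that separate paths in graphs with only even cycles from paths in graphs with only odd cycles.
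\end{abstract}

\section{Introduction}

In a parity game two players move a token through a graph whose nodes carry natural numbers, called colors. The least color seen infinitely often decides the winner. Colors measure the alternation of least and greatest fixed points in the winning condition, and the running times of the classical solvers grow exponentially with their number. It is therefore natural to ask how many colors a game graph really needs.

Huth, Kuo and Piterman \cite{HKP} made this question precise. A simplification that may inspect the owners of nodes can solve the game and then use two colors. So they require it to be sound for every ownership structure. Their \emph{Rabin index} is the least maximal color that such a simplification can reach by recoloring the given graph.

Later work showed that much more is possible if the graph may grow. The quasi-polynomial algorithms of \cite{CJKLS,JL} can be presented as products with a safety automaton \cite{BC}, which leave two colors. Register games \cite{LB} leave logarithmically many. These constructions also ignore ownership, but they increase the number of nodes quasi-polynomially.

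In this paper we study the range between these extremes. Can polynomially many nodes bring $d$ colors down to $\sqrt d$, or at least to $d^{0.99}$? We prove that in general they cannot. The proof applies to every \emph{translation}, by which we mean any colored graph whose nodes have fixed or inherited owners and which has the right winner for each ownership structure. A translation need not be a product, need not simulate plays, and need not be efficiently computable.

Parity games were recently shown to be solvable in polynomial time, by a search procedure due to OpenAI (see \cite{Comin}). Our bounds concern the size of descriptions, not running time. They show that colors remain hard to remove even though the games are easy to solve. For every large $d$ we give one colored graph, with maximal color at most $d$ and at most $d^{26}$ nodes, for which we prove the following.
\begin{itemize}
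\item Every translation with maximal color $k\ge1$ has at least
\[
\frac1d\left(\frac{d}{k\log^2 d}\right)^{\log d/(200\log\log d)}
\]
nodes. So a polynomial blow-up saves at most a polylogarithmic factor in colors.
\item For fixed $\eps>0$, reaching $d^{1-\eps}$ colors costs as much as reaching two colors, up to a factor $O(\log\log d)$ in the exponent.
\item Up to a polynomial factor, the same lower bound holds for deterministic separating automata with a parity acceptance condition. The known quasi-polynomial lower bound \cite{CDFJLP} is for safety acceptance and a stronger separation requirement.
\end{itemize}

The main difficulty is that translations have cycles and many colors. The usual way to remove one color multiplies the size of a game by its number of nodes, and we have to remove almost $d$ colors. We instead maintain an expansion condition like that of Hall's marriage theorem, whose parameters change by less than a factor of $2$ over all colors together.

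\paragraph{Outline of paper.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:index} defines translations and states the results. Section~\ref{sec:arenas} constructs the hard graphs. Section~\ref{sec:config} introduces the invariant of the proof, Section~\ref{sec:tip} shows how to use it, and Section~\ref{sec:colors} shows how to maintain it. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

A \emph{colored arena} $(V,E,c)$ is a finite directed graph without dead ends, together with a map $c\colon V\to\mathbb N$. Its \emph{index} is its maximal color. An \emph{ownership} assigns each node to player $0$ or player $1$, and so defines a parity game. The owner of the current node picks the next node, and player $0$ wins iff the least color seen infinitely often is even.

Each node is won by one of the players, and each player has a positional strategy that wins from all nodes she can win \cite{EJ}. Plays that start in her winning region and follow this strategy stay in that region. On every cycle of such a play, the least color has her parity.

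We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. For a subset $A$ of a finite set that is clear from the context, $\Pr[A]$ is its \emph{measure} under the uniform distribution.

We use Janson's inequality in the following form \cite[Theorem~2.14]{JLR}. Let $\Gamma$ be a random subset of a finite set whose elements are chosen independently, and let $A_1,\dots,A_N$ be non-empty subsets of that set. Put $\mu=\sum_i\Pr[A_i\subseteq\Gamma]$. Let $\Delta$ be the sum of $\Pr[A_i\cup A_j\subseteq\Gamma]$ over all ordered pairs $(i,j)$ with $A_i\cap A_j\ne\emptyset$, including those with $i=j$. Then $\Gamma$ contains no $A_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.

\section{Rabin index under translations}\label{sec:index}

We now extend the notion of a sound recoloring so that the graph may change.

\begin{definition}
Let $A=(V,E,c)$ be a colored arena with an initial node.
\begin{enumerate}
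\item Let $A'=(V',E',c')$ be a colored arena with an initial node, and let $o$ map $V'$ to the disjoint union of $V$ and $\{0,1\}$. An ownership of $A$ \emph{induces} one of $A'$: node $v'$ belongs to player $o(v')$ if $o(v')\in\{0,1\}$, and to the owner of $o(v')$ otherwise.
\item $(A',o)$ is a \emph{translation} of $A$ if, for every ownership of $A$ and the ownership it induces, the two initial nodes have the same winner.
\item $\RI_n(A)$ is the least index of a translation of $A$ with at most $n$ nodes.
\end{enumerate}
\end{definition}

Every equivalent coloring in the sense of \cite{HKP} is a translation. So $\RI_{|V|}(A)$ is at most the Rabin index of $A$. Register games and products with separating automata are translations too. In particular, an arena of index $d\ge2$ has a translation of index $1$ with $|V|^{O(\log d)}$ nodes \cite{CJKLS,JL,BC}. We ask only for the winner of one node to be preserved, so our lower bounds also cover translations that preserve winning regions or strategies.

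It matters that an inherited owner is the \emph{same} player. Suppose a new node could be given to the opponent of the owner of an old node. Then every Boolean circuit over the ownership could be written as an acyclic game, after moving its negations to the inputs. A polynomial-time solver \cite{Comin} would give index $1$ at polynomial size, simply by solving the game.

\begin{theorem}\label{thm:main}
For every sufficiently large $d$ there is a colored arena $A_d$, with index at most $d$ and at most $d^{26}$ nodes, such that the following holds for all $k\ge1$. Every translation of $A_d$ with index at most $k$ has at least
\[
L(d,k)=\frac1d\left(\frac{d}{k\log^2 d}\right)^{\log d/(200\log\log d)}
\]
nodes.
\end{theorem}

Solving this bound for $k$, or substituting $k=d^{1-\eps}$, gives the two statements in the abstract.

\begin{corollary}
Fix $C\ge26$ and $0<\eps<1$, and let $d$ be sufficiently large.
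\begin{enumerate}
\item $\RI_{d^C}(A_d)\ge d/(\log d)^{200C+202}$.
\item Every translation of $A_d$ with index at most $d^{1-\eps}$ has $d^{\Omega(\eps\log d/\log\log d)}$ nodes.
\end{enumerate}
\end{corollary}

Next we apply the theorem to automata. Call an infinite word over $[n]\times\{0,\dots,d\}$ \emph{even} if it lists the nodes and colors of a path in a colored graph in which the least color of every cycle is even. Define \emph{odd} words likewise.

\begin{corollary}\label{cor:automata}
Let $d$ be sufficiently large, $n\ge d^{26}$ and $k\ge1$. A deterministic parity automaton with maximal color at most $k$ that accepts all even words and rejects all odd words has at least $L(d,k)/d^{26}$ states.
\end{corollary}

\begin{proof}
Form the product of $A_d$ with the automaton, taking owners from $A_d$ and colors from the automaton. Fix an ownership. The winner of the initial node has a positional winning strategy. Its plays are all even words if she is player $0$, and all odd words otherwise. So she also wins the product, which is therefore a translation.
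\end{proof}

For the proof of Theorem~\ref{thm:main} we move all inherited ownership into leaves.

\begin{definition}
A \emph{program} for $A$ is a parity game with an initial node, with fixed owners and with one or two successors per node, except that some nodes are \emph{leaves}. A leaf is labeled by a node of $A$. It ends the play, which is then won by the owner of its label. For every ownership of $A$, the initial nodes of $A$ and of the program must have the same winner.
\end{definition}

\begin{lemma}\label{lem:program}
A translation with $n$ nodes yields a program with at most $5n^2$ nodes and the same index.
\end{lemma}

\begin{proof}
Replace each node $v'$ with $o(v')\in V$ by a node of player $0$ with two options. In the first, player $1$ picks a successor of $v'$. In the second, player $1$ either moves to a leaf labeled $o(v')$ or lets player $0$ pick a successor of $v'$. The owner of $o(v')$ can now enforce any successor or win at once, and the opponent can ensure that some successor is reached. So winners do not change. Implement every choice of a successor by a binary tree, and give all nodes made for $v'$ the color of $v'$. This uses at most $2n+3$ nodes for each $v'$.
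\end{proof}

\section{The hard arenas}\label{sec:arenas}

From now on $d$ is sufficiently large. Put
\[
R=\Big\lfloor\frac{d}{2\log d}\Big\rfloor,\qquad b=\lceil\log^4R\rceil,\qquad D=\Big\lfloor\frac{\log R}{\log b}\Big\rfloor,\qquad m=R^{11}.
\]
Then $b^D\le R$, $2DR\le d$, and $\log d/(5\log\log d)\le D\le(\log d)/18$.

A play of $A_d$ will follow pointers between addresses. Each player has a table of numbers, and each pointer makes a claim about both tables.

\begin{definition}
\begin{enumerate}
\item An \emph{address} is an element of $[b]^D$. A \emph{site} is an address or the extra symbol $*$. For distinct addresses, $\lev(u,u')$ is the least \emph{level} $i$ with $u_i\ne u'_i$.
\item A \emph{table} is a matrix $p\in[R]^{D\times b}$. For an address $u$ we write $p(i,u)$ for $p_{i,u_i}$.
\item A \emph{pointer} is a triple $z=(u',e,f)$ in $Z=[b]^D\times[R]\times[R]$. When placed at site $u$, it is \emph{null} if $u'=u$. Otherwise $u'$ is its \emph{head}.
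\item Let $z=(u',e,f)$ be a non-null pointer at an address $u$, and let $i=\lev(u,u')$. Then $z$ is
\begin{align*}
&\text{\emph{$0$-valid} for a table $p$ if}&& p(i,u)<e\ \text{ and }\ p(i,u')\ge f,\\
&\text{\emph{$1$-valid} for a table $q$ if}&& q(i,u)\ge e\ \text{ and }\ q(i,u')\le f.
\end{align*}
Null pointers and pointers at $*$ are $0$-valid and $1$-valid for all tables.
\end{enumerate}
\end{definition}

We now describe $A_d$. Below, $u$ ranges over sites, $a$ and $a'$ over $[m]$, and $z=(u',e,f)$ over pointers that are not null at $u$. We name the intended owner of each node.
\begin{itemize}
\item At the initial node, player $0$ moves to some $\node{*,a}$.
\item At $\node{u,a}$, player $1$ moves to some $\node{u,a,z}$.
\item At $\node{u,a,z}$, player $0$ moves to the \emph{switch} $\sw(u,a,z)$ or to some $\node{u,a,z,a'}$.
\item At $\node{u,a,z,a'}$, player $1$ moves to the switch $\sw(u,a,z,a')$ or continues to $\node{u',a'}$. If $u\ne *$ and $i=\lev(u,u')$, the continuation passes through two extra nodes, with colors
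\[
2(iR-e)+2\qquad\text{and}\qquad 2(iR-f)+1.
\]
\item Each switch has edges to two sinks, which have only self-loops and have colors $0$ and $1$. So a switch is won by its owner.
\end{itemize}
All other colors are $2DR$, and nodes with a single successor that have no intended owner yet are intended for player $0$. The index is at most $d$. Since $|Z|\le R^3$, there are $O(R^{26})$ nodes, and so at most $d^{26}$.

We use two families of ownerships. Both give all nodes other than switches to their intended owners.

\begin{definition}
\begin{enumerate}
\item A \emph{row} is a pair $x=(p,\alpha)$ of a table and a \emph{selector} $\alpha$, which maps sites to $[m]$. Under $x$, player $0$ owns $\sw(u,a,z)$ iff $\alpha(u)=a$ and $z$ at $u$ is not $0$-valid for $p$. She owns $\sw(u,a,z,a')$ iff $\alpha(u)=a$ and $\alpha(u')=a'$.
\item A \emph{column} is a pair $y=(q,\beta)$ of a table and a map $\beta$ that assigns a pointer to each pair $(u,a)$. Under $y$, player $1$ owns $\sw(u,a,z)$ iff $\beta(u,a)=z$. He owns $\sw(u,a,z,a')$ iff $\beta(u,a)=z$ and, in addition, $z$ at $u$ is not $1$-valid for $q$ or $\beta(u',a')$ is null at $u'$.
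\item The pair $(x,y)$ places the pointer $\beta(u,\alpha(u))$ at each site $u$. It is \emph{consistent} on a set $J$ of sites if the pointers at $J$ are $0$-valid for $p$ and $1$-valid for $q$, and none of their heads is a site of $J$ with a null pointer.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:arena}
Player $0$ wins the initial node of $A_d$ under every row, and player $1$ wins it under every column. Moreover, each node of $A_d$ has a set $J$ of at most two sites with this property: if the node belongs to player $0$ under $x$ and to player $1$ under $y$, then $(x,y)$ is not consistent on $J$.
\end{lemma}

\begin{proof}
Under $(p,\alpha)$, player $0$ always selects $a$ and $a'$ according to $\alpha$, and she moves to $\sw(u,a,z)$ when $z$ is not $0$-valid. Every switch that can then be reached is hers. Under $(q,\beta)$, player $1$ always selects $z=\beta(u,a)$, and he moves to $\sw(u,a,z,a')$ when it is his. This ensures that the pointer he has to select next is not null. Every switch that can then be reached is his.

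A play that reaches no switch follows an infinite sequence of pointers. They are all $0$-valid in the first case and all $1$-valid in the second. Let $i$ be the least value of $\lev(u,u')$ that occurs infinitely often. Consider two consecutive pointers of level $i$, late in the play. Coordinate $i$ of the address has a constant value $j$ between them. Let $f$ belong to the first of them and $e$ to the second.

In the first case $f\le p_{i,j}<e$. So the largest $e$ that recurs at level $i$ exceeds the largest recurring $f$, and the least recurring color is even. In the second case $e\le q_{i,j}\le f$. So the largest recurring $f$ is at least the largest recurring $e$, and the least recurring color is odd.

For the last claim take $J=\{u\}$ for $\sw(u,a,z)$ and $J=\{u,u'\}$ for $\sw(u,a,z,a')$. Other nodes have the same owner under $x$ and $y$.
\end{proof}

The rest of the proof establishes the following bound for programs.

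\begin{theorem}\label{thm:program}
Let a program for $A_d$ have $S$ nodes and index at most $k$, and put $B=\lfloor R/(D(k+1))\rfloor$. Then $2R^{37}S^{19}\ge(B/2)^D$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:program}]
Put $H=d/(k\log^2d)$. If $H\le1$ there is nothing to prove. Otherwise $R/(D(k+1))\ge4H$, since $R\ge 4d/(9\log d)$ and $D\le(\log d)/18$. So $B/2\ge H$. For a translation with $n$ nodes, Lemma~\ref{lem:program} gives $2R^{37}(5n^2)^{19}\ge H^D$. Hence $n\ge H^{D/38}/d\ge L(d,k)$.
\end{proof}

\section{Configurations}\label{sec:config}

Fix a program as in Theorem~\ref{thm:program}, with initial node $v_0$, and assume for a contradiction that
\begin{equation}\label{eq:assume}
2R^{37}S^{19}<(B/2)^D.
\end{equation}
Then $B>2$, $k+1\le R$ and $S\le R^D$. For $0\le h\le D$ put
\[
w=2+\lfloor\log_RS\rfloor\le D+2,\qquad \delta=\frac1{8R},\qquad \eps_h=\frac{2^{h-D}}{4S},\qquad \theta_h=R^{-3D(D-h+1)}.
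\]

For each row $x$, let $W_0(x)$ be the winning region of player $0$ in the program, and fix a positional winning strategy $\sigma_x$. For each column $y$, define $W_1(y)$ and $\pi_y$ likewise. The play of $\sigma_x$ against $\pi_y$ from $v_0$ stays in $W_0(x)\cap W_1(y)$. So it ends at a leaf, and by Lemma~\ref{lem:arena} this leaf exposes an inconsistency of $(x,y)$.

Intuitively, we hide the inconsistency at one address, the \emph{tip}, where the two tables agree. Before the program inspects the tip, we exchange the column for one whose table is larger at the tip. The old tip can then point to a new tip. The program can prevent the exchange only by remembering all $D$ table entries of the tip, or by using its colors to punish us.

\subsection{States}

A \emph{word} is a sequence $(j_1,g_1)\cdots(j_\ell,g_\ell)$ over $[b]\times[R]$ with $\ell\le D$. Its \emph{children} are its extensions by one letter. A table $p$ \emph{matches} it if $p_{i,j_i}=g_i$ for all $i\le\ell$.

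\begin{definition}
\begin{enumerate}
\item A \emph{pattern} $\varphi=(v,\gamma,\rho,t,e)$ on a set $J$ of sites consists of a program node $v$, maps $\gamma\colon J\to[m]$ and $\rho\colon J\to Z$, an address $t\notin J$ called the \emph{tip}, and a number $e(u)\in[R]$ for each head $u\ne t$ of the pointers $\rho$. No head may be a site of $J$ with a null pointer. We write $|\gamma|$ for $|J|$.
\item A \emph{state} is a pair $\tau=(\varphi,g)$ with $g\in[R]^D$. Its \emph{label} is the word $(t_1,g_1)\cdots(t_D,g_D)$.
\item A table $p$ \emph{fits} $\tau$ if it matches the label, all pointers of $\rho$ are $0$-valid for $p$, and $p(\lev(u,t),u)<e(u)$ for all heads $u\ne t$.
\item A column $(q,\beta)$ \emph{fits} $\tau$ if $q$ matches the label, all pointers of $\rho$ are $1$-valid for $q$, $q(\lev(u,t),u)\ge e(u)$ for all heads $u\ne t$, and $\beta(u,\gamma(u))=\rho(u)$ for all $u\in J$.
\end{enumerate}
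\end{definition}

A pattern or state can be \emph{restricted} to a subset of $J$. This keeps $v$, $t$, $g$ and the numbers $e(u)$ of the remaining heads, and it preserves fitting. We say that a pattern or state \emph{extends} its restrictions, itself included.

Unless we say otherwise, patterns and states have $|\gamma|\le w$. Their \emph{weight} is $\omega=R^{18(w-|\gamma|)}\ge1$, and the weight of a set is the sum of the weights of its members. To add a site to a pattern we choose the site, its values under $\gamma$ and $\rho$, and at most one number $e(u)$. This gives at most $2R\cdot m\cdot R^3\cdot R=2R^{16}$ options. As $\sum_{j\ge1}(2/R^2)^j\le\delta$, we get:
\begin{equation}\label{eq:ext}
\text{the extensions of a pattern or state of weight $\omega$ have total weight at most $(1+\delta)\omega$.}
\end{equation}
There are at most $SR$ patterns on the empty set, and $R^{18w}\le R^{36}S^{18}$. So by \eqref{eq:assume} and \eqref{eq:ext},
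\begin{equation}\label{eq:total}
\omega(\text{all patterns})<(B/2)^D\qquad\text{and}\qquad\omega(\text{all states})\le R^{2D}.
\end{equation}

\subsection{The invariant}

A configuration records the rows, columns, program nodes and labels that we still use. Its stage says which colors have been removed.

\begin{definition}\label{def:config}
A \emph{configuration} of \emph{stage} $\kappa$ consists of the following data.
\begin{enumerate}
\item A word $s$, the \emph{stem}, and a set of \emph{forbidden} words, none of which is a prefix of $s$. The \emph{height} is $D-|s|$. The \emph{load} is the largest number of forbidden children of a word. A state is \emph{allowed} if its label begins with $s$ and has no forbidden prefix.
\item A set $X$ of rows with sets $T(x)\subseteq W_0(x)$, and a set $Y$ of columns with sets $T(y)\subseteq W_1(y)$.
\item For each $x\in X$ and each program node $v$, a set $I(x,v)$ of at most $w$ sites, the \emph{core}.
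\end{enumerate}
A pair $((p,\alpha),y)$ is \emph{good} on a set $J$ of any size if $p$ and $y$ fit some allowed state on $J$ with $\gamma=\alpha|_J$. We require the following closure property.
\begin{description}
\item[(C)] Let $x\in X$ and $y\in Y$, let $v\in T(x)\cap T(y)$ not be a leaf, and let $v'$ be its successor under $\sigma_x$ and $\pi_y$. If $(x,y)$ is good on $I(x,v')$, then $v'\in T(x)\cap T(y)$ and the color of $v$ is at least $\kappa$.
\end{description}
\end{definition}

A pair that is good on $J$ is consistent on $J$ and good on all subsets of $J$. So (C) is preserved if we enlarge cores, delete rows or columns, allow fewer states, or lower the stage.

\begin{definition}
Consider a configuration.
\begin{enumerate}
\item For a table $p$ and a pair $\xi=(v,\gamma)$, let $A_{p,\xi}$ be the set of all $\alpha$ such that $x=(p,\alpha)\in X$, $v\in T(x)$ and $\alpha|_{I(x,v)}=\gamma$. If this set is not empty, $\xi$ is a \emph{part} of $p$.
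\item The \emph{cost} of $\gamma$, and of $(v,\gamma)$, is $R^{-10|\gamma|}$. Costs of sets are sums. A set of selectors is \emph{meager} for $\gamma$ if there is a set of partial maps $\gamma'\supseteq\gamma$, of total cost at most $\delta\cost(\gamma)$, such that each of the selectors contains one of them.
\item Let $\tau$ be a state with first components $v$ and $\gamma$. Then $P_\tau$ is the set of tables that fit $\tau$ and have part $(v,\gamma)$. And $Y_\tau$ is the set of all $y\in Y$ that fit $\tau$ and have $v\in T(y)$. The members of these two sets \emph{hold} $\tau$.
\item A state $\tau$ is \emph{live} if it is allowed and both $P_\tau$ and $Y_\tau$ are non-empty. The \emph{weight} of the configuration is the weight of the set of patterns of its live states.
\end{enumerate}
\end{definition}

We can now state the expansion conditions.

\begin{definition}
A configuration is \emph{$(\eps,\theta)$-stable} if the following hold.
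\begin{description}
\item[(S1)] For every table $p$, every set $\K$ of parts of $p$, and all sets $M_\xi$ that are meager for the $\gamma$ of $\xi$,
\[
\Pr\Big[\bigcup_{\xi\in\K}(A_{p,\xi}\setminus M_\xi)\Big]\ge\eps\cost(\K).
\]
\item[(S2)] $\Pr[\bigcup_{\tau\in\K}P_\tau]\ge\theta\,\omega(\K)$ for every set $\K$ of live states.
\item[(S3)] $\Pr[\bigcup_{\tau\in\K}Y_\tau]\ge\theta\,\omega(\K)$ for every set $\K$ of states $\tau$ that extend live states and have $Y_\tau\ne\emptyset$.
\end{description}
A configuration of height $h$ is \emph{regular} if it is $(\eps_h,\theta_h)$-stable and has load at most $(D-h)(k+1)B$.
\end{definition}

Stability is preserved if we forbid more words or lengthen the stem, since this only shrinks the set of live states. Call a set of tables or of columns \emph{dense} if its measure is at least $\theta_0$. If $\theta\ge\theta_0$, then (S2) and (S3) make $P_\tau$ and $Y_\tau$ dense for every live $\tau$.

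The last definition describes when the tip can be moved.

\begin{definition}
Two states $\tau=(\varphi,g)$ and $\tau'=(\varphi,g')$ whose labels begin with the stem $s$ form a \emph{split} $(\tau,\tau')$ \emph{at level $i$} if $g$ and $g'$ first differ in coordinate $i$, and $g_i<g'_i$. A configuration is \emph{flexible} if it has a split $(\tau,\tau')$ at level $|s|+1$ for which $P_\tau$ and $Y_{\tau'}$ are dense.
\end{definition}

The states of a split need not be allowed. So flexibility does not depend on the forbidden words.

\subsection{Establishing the invariant}

\begin{lemma}\label{lem:prune}
\begin{enumerate}
\item Let $(F_\tau)_{\tau\in\K}$ be subsets of a finite set, and let $\theta>0$. One can delete elements of total measure at most $\theta\,\omega(\K)$ so that afterwards $\Pr[\bigcup_{\tau\in\K'}F_\tau]\ge\theta\,\omega(\K')$ for every $\K'\subseteq\K$ whose sets $F_\tau$ are all non-empty.
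\item Let $(1-\delta)\eps\ge\eps_0$. Suppose that a table $p$ has positive \emph{surplus}
\[
\Pr[\{\alpha\mid(p,\alpha)\in X\}]-\eps\cost(\text{parts of }p).
\]
Maximize the surplus by deleting rows $x=(p,\alpha)$ and by enlarging their cores $I(x,v)$ with $v\in T(x)$, to any size. Then some row of $p$ remains, $p$ satisfies {\rm(S1)} with $(1-\delta)\eps$, and all cores still have at most $w$ sites.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} While some $\K'$ violates the inequality, delete its union. This removes measure less than $\theta\,\omega(\K')$ and empties its sets. So each $\tau$ is charged at most once.

\textbf{2.} Some row remains since the surplus is positive. Given $\K$ and $M_\xi$ as in (S1), delete the selectors in $\bigcup_{\xi\in\K}(A_{p,\xi}\setminus M_\xi)$. Each selector left in a part $\xi\in\K$ lies in $M_\xi$. Enlarge its core at the node of $\xi$ to the domain of a covering map $\gamma'$ that it contains. The cost falls by at least $(1-\delta)\cost(\K)$. By maximality, the deleted measure is at least $\eps(1-\delta)\cost(\K)$. This is (S1).

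For a single part $(v,\gamma)$, condition (S1) gives $R^{-11|\gamma|}\ge\eps_0R^{-10|\gamma|}$. So $R^{|\gamma|}\le4\cdot2^DS\le R^2S$, and $|\gamma|\le w$.
\end{proof}

\begin{lemma}\label{lem:initial}
There is a regular and flexible configuration of height $D$.
\end{lemma}

\begin{proof}
Take the empty stem, no forbidden words, all rows and columns, $T(x)=W_0(x)$, $T(y)=W_1(y)$, and empty cores. Then (C) holds with stage $0$.

Apply Lemma~\ref{lem:prune}(2) to each table with $\eps=1/(2S)$. The surplus is at least $1/2$, so at least half of the selectors remain. We claim that $(v_0,\emptyset)$ is still a part. Otherwise each part at $v_0$ has measure at most $1/R$ times its cost, so these parts cost at least $R/2$ in total. Leaving the cores at $v_0$ empty would cost only $1$ and so give a larger surplus.

Now apply Lemma~\ref{lem:prune}(1) with $\theta_D$ to the sets $P_\tau$ of all states, and also to the sets $Y_\tau$. Deleting a table means deleting all its rows. The result is regular. By \eqref{eq:total} we lose measure at most $R^{-D}$ on each side.

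Fix an address $t$, and let $\varphi$ be the pattern on the empty set with node $v_0$ and tip $t$. The remaining tables with $p(1,t)\le R/2$ have measure at least $1/4$. So some $P_{(\varphi,g)}$ with $g_1\le R/2$ has measure at least $R^{-D}/4\ge\theta_0$. Likewise some $Y_{(\varphi,g')}$ with $g'_1>R/2$ is dense.
\end{proof}

\section{Moving the tip}\label{sec:tip}

In this section we fix a configuration of load at most $R$. We show that a split lets us answer any few questions about pointers consistently. Put $\eta=\theta_0(2bR)^{-D}$, and note that $\ln(1/\eta)=O(\log^3R)$.

For a state $\tau$ and a word $s$, let $Y_\tau(s)$ be the set of columns in $Y_\tau$ whose table matches $s$. Call $s$ \emph{frequent} for $\tau$ if $\Pr[Y_\tau(s)]\ge\theta_0(2bR)^{-|s|}$. A table that matches a word $s$ with $|s|<D$ matches exactly $b$ children of $s$. Call the table \emph{exceptional} if, for some $\tau$ and some such $s$ that is frequent for $\tau$, at least $b/2$ of these children are forbidden or not frequent for $\tau$.

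\begin{lemma}\label{lem:exceptional}
The exceptional tables have measure less than $\theta_0$.
\end{lemma}

\begin{proof}
Fix $\tau$ and a frequent word $s$ with $|s|<D$. Let $n_j$ be the number of children of $s$ that end in a letter $(j,\cdot)$ and are not frequent. There are $bR$ children in all. So at most half of the columns in $Y_\tau(s)$ match a child that is not frequent. The others have measure at least $\eta/2$. Hence $\prod_j(1-n_j/R)\ge\eta/2$, and $\sum_jn_j\le R\ln(2/\eta)$. Counting the forbidden children too, $s$ has at most $\lambda R$ bad children, where $\lambda=1+\ln(2/\eta)\le b/24$.

Now fix $j_1,\dots,j_\ell\in[b]$ with $\ell<D$, and fix the first $\ell$ levels of a random table. This determines a word $s$ that the table matches. The $b$ entries at level $\ell+1$ are independent and uniform. If $s$ is frequent, the table matches at least $a=\lceil b/2\rceil$ bad children with probability at most $\lambda^a/a!\le(3\lambda/a)^a\le2^{-b}$. There are at most $R^{2D}$ states and at most $R$ sequences $j_1,\dots,j_\ell$. Finally, $R^{2D+1}2^{-b}<\theta_0$ since $b\ge\log^4R$.
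\end{proof}

\begin{lemma}\label{lem:tip}
Let $(\tau,\tau')$ be a split at level $i$, with pattern $(v,\gamma,\rho,t,e)$, such that $Y_{\tau'}$ is dense. Assume that no prefix of length less than $i$ of the label of $\tau$ is forbidden. Let $p\in P_\tau$ not be exceptional.
\begin{enumerate}
\item For every set $J$ of at most $2w$ sites there is a live state $\tau''$, with first components $v,\gamma,\rho$ and with its tip outside $J$, such that $p\in P_{\tau''}$ and $\Pr[Y_{\tau''}]\ge\eta$.
\item All selectors $\alpha\supseteq\gamma$, except for a set that is meager for $\gamma$, have the following property. For every set $J$ of at most $2w$ sites there is a $y\in Y$ with $v\in T(y)$ such that $((p,\alpha),y)$ is good on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} Let $g$ and $g'$ be the value vectors of $\tau$ and $\tau'$. Their labels share a prefix of length $i-1$. This prefix is matched by $p$, and it is frequent for $\tau'$ since all columns of $Y_{\tau'}$ match it. As $p$ is not exceptional, we can extend it letter by letter to a word of length $D$, keeping it frequent, not forbidden and matched by $p$. There are more than $b/2$ choices at each step. Let $t''$ be the address of the resulting word. Since $4w+1<b/2$, we can choose $t''_i$ to differ from coordinate $i$ of $t$, of all heads of $\rho$, and of all addresses in $J$ or in the domain of $\gamma$.

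Let $\tau''$ have this word as its label and $(v,\gamma,\rho,t'',e'')$ as its pattern, where $e''$ is defined on heads $u$ as follows.
\begin{itemize}
\item If $u$ differs from $t$ at some level up to $i$, then $\lev(u,t'')=\lev(u,t)$. Put $e''(u)=e(u)$.
\item Otherwise $\lev(u,t'')=i$ and $u_i=t_i$. Put $e''(u)=g'_i$. Then $p(i,u)=g_i<e''(u)$, and $q(i,u)=e''(u)$ for all $(q,\beta)\in Y_{\tau'}$.
\end{itemize}
So $p$ fits $\tau''$, and so does every column of $Y_{\tau'}$ that matches the new label. These columns have measure at least $\eta$, because the label is frequent.

\textbf{2.} For each tip that occurs in item~1, fix one state $\tau''$ with that tip. This gives at most $R$ states. Consider one of them, with tip $t''$, numbers $e''$ and value vector $g''$. Call a site \emph{free} if it is neither $t''$ nor in the domain of $\gamma$. There are at most $R$ free sites. For free $u$ put
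\[
\rho^*(u)=\begin{cases}
(t'',1,1)&\text{if }u=*,\\
(t'',\,e''(u),\,g''_{\lev(u,t'')})&\text{if $u$ is a head of $\rho$},\\
(u,1,1),\text{ which is null,}&\text{otherwise.}
\end{cases}
\]
These pointers are $0$-valid for $p$ and $1$-valid for the table of every column in $Y_{\tau''}$. Their only head is $t''$. Say that $y=(q,\beta)$ \emph{answers} $\alpha$ if $\beta(u,\alpha(u))=\rho^*(u)$ for all free $u$. If $y\in Y_{\tau''}$ answers $\alpha\supseteq\gamma$, then $((p,\alpha),y)$ is good on the set of all sites other than $t''$.

Let $F$ be the set of maps from the free sites to $[m]$ that no column of $Y_{\tau''}$ answers. We claim that every non-empty $F'\subseteq F$ has a non-empty partial map $\zeta$ that is contained in more than a fraction $R^{-5|\zeta|}$ of the members of $F'$.

Suppose not. For a random column, the set $\Gamma$ of all $(u,a)$ with $u$ free and $\beta(u,a)=\rho^*(u)$ contains each such pair independently with probability $1/|Z|$. Apply Janson's inequality to the graphs of the maps in $F'$. For independent uniform $\alpha,\alpha'\in F'$, and with $J'$ ranging over non-empty sets of free sites,
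\[
\frac{\Delta}{\mu^2}\le\sum_{J'}|Z|^{|J'|}\Pr[\alpha|_{J'}=\alpha'|_{J'}]\le(1+R^{-2})^R-1\le\frac2R.
\]
So the columns that answer no member of $F'$ have measure at most $\exp(-R/4)<\eta$. But they include all of $Y_{\tau''}$. This proves the claim.

We now cover $F$ greedily. We apply the claim to the uncovered members and mark those that contain $\zeta$ as covered. If a step covers a fraction $\phi$ of the uncovered members, then
\[
\cost(\gamma\cup\zeta)=R^{-10|\zeta|}\cost(\gamma)\le R^{-5}\phi\,\cost(\gamma).
\]
The fractions $\phi$ sum to at most $1+1/2+\dots+1/|F|\le1+R\ln m$. Over all the fixed states $\tau''$, the covers cost at most $R^{-4}(1+R\ln m)\cost(\gamma)\le\delta\cost(\gamma)$. So, outside a meager set, each $\alpha\supseteq\gamma$ is answered for every one of these states. Given $J$, use one whose tip is not in $J$.
\end{proof}

It follows that a flexible configuration cannot have lost all colors.

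\begin{lemma}\label{lem:end}
A flexible configuration of load at most $R$ has a live state. If it also satisfies {\rm(S1)} for some $\eps>0$, then its stage is at most $k$.
\end{lemma}

\begin{proof}
Take a split $(\tau,\tau')$ that witnesses flexibility, with first components $v$ and $\gamma$. By Lemma~\ref{lem:exceptional}, $P_\tau$ contains a table $p$ that is not exceptional. No prefix of the stem is forbidden, so Lemma~\ref{lem:tip} applies. Its first item gives a live state.

By (S1), the set $A_{p,(v,\gamma)}$ is not meager. So it contains an $\alpha$ with the property in the second item. Put $x=(p,\alpha)$. Then $x\in X$ and $v\in T(x)$.

Suppose that $v$ is a leaf. Let $J$ be the set that Lemma~\ref{lem:arena} assigns to its label, and choose $y$ for this $J$. Then $(x,y)$ is consistent on $J$. But $v\in W_0(x)\cap W_1(y)$, so the label belongs to player $0$ under $x$ and to player $1$ under $y$. This contradicts Lemma~\ref{lem:arena}.

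So $v$ has one or two successors $v'$. Let $J$ be the union of their cores $I(x,v')$, and choose $y$ for this $J$. By (C), the stage is at most the color of $v$, which is at most $k$.
\end{proof}

\section{Removing the colors}\label{sec:colors}

We now raise the stage from $\kappa$ to $\kappa+1$. This is done on the side of the player who loses if $\kappa$ is the least recurring color. If $\kappa$ is odd, the \emph{agents} are the tables, each with its rows. If $\kappa$ is even, the agents are the columns. Each agent withdraws to a set of program nodes in which color $\kappa$ no longer occurs on any usable move.

\begin{lemma}\label{lem:retreat}
Let $\C$ be an $(\eps,\theta)$-stable configuration of stage $\kappa$ and load at most $R$, where $(1-\delta)^2\eps\ge\eps_0$. Let $\Live$ be its set of live states. If $\kappa$ is odd, assume that every $\tau\in\Live$ lies in a split $(\tau,\tau')$ with $Y_{\tau'}$ dense. Let $G$ be the set of agents that hold a live state and are not exceptional tables.

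Then we can delete the agents outside $G$ and change the data of those in $G$, so as to get a configuration $\C'$ of stage $\kappa+1$ with the following properties.
\begin{enumerate}
\item Every agent in $G$ holds a live state of $\C'$.
\item Every live state of $\C'$ extends a state in $\Live$.
\item Let $G'\subseteq G$ and $0<\theta'\le\theta$, and delete from $\C'$ the agents outside $G'$. After deleting further agents of measure at most $(1+\delta)\theta'\omega(\Live)$, the configuration is $((1-\delta)^2\eps,\theta')$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Even $\kappa$.} For $y\in G$, let $T_1(y)$ be the non-empty set of nodes of the live states that $y$ holds. Replacing $T(y)$ by $T_1(y)$ preserves (C). Indeed, in the situation of (C), the state at $v'$ that witnesses goodness is live and held by $y$.

Consider the graph on $T_1(y)$ whose edges are the program edges that agree with $\pi_y$ and leave a node of color at least $\kappa$. Let $T_2(y)$ be a strongly connected component of this graph that no edge leaves; it may be a single node. Every edge that starts in $T_2(y)$ stays in $T_2(y)$ and lies on a cycle. No such edge leaves a node of color $\kappa$, as $\kappa$ would be the least color of that cycle and $\pi_y$ is winning for player $1$. So (C) holds with stage $\kappa+1$ for the sets $T_2(y)$. Item~1 is clear, and all live states of $\C'$ are in $\Live$.

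\textbf{Odd $\kappa$.} Fix $p\in G$. For a row $x=(p,\alpha)$ in $X$, call $v\in T(x)$ \emph{blocked} if there is a set $J\supseteq I(x,v)$ of at most $w$ sites such that $(x,y)$ is good on $J$ for no $y\in Y$ with $v\in T(y)$. For each blocked $v$, replace $I(x,v)$ by such a set $J$ and remove $v$ from $T(x)$. This preserves (C). Indeed, suppose that the successor $v'$ in (C) is blocked and that $(x,y)$ is good on its new core. Then $(x,y)$ is good on the old core, so $v'\in T(y)$, contrary to the choice of $J$. Call the remaining set of nodes $T_1(x)$.

Let $\K\ne\emptyset$ be the set of those parts of $p$ in $\C$ on which $p$ holds a live state. For selectors in a part outside $\K$, the node of the part is blocked, with $J$ the core itself. In a part in $\K$, the selectors for which its node is blocked form a meager set, by Lemma~\ref{lem:tip}(2). So by (S1), the selectors with $T_1(x)\ne\emptyset$ have measure at least $\eps\cost(\K)$. Delete the other rows of $p$.

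Next shrink each $T_1(x)$ to a component $T_2(x)$ as in the even case, using $\sigma_x$. Then (C) holds with stage $\kappa+1$. All parts of $p$ now lie in $\K$, so the surplus of $p$ for the parameter $(1-\delta)\eps$ is positive. Lemma~\ref{lem:prune}(2) leaves a non-empty set of rows that satisfies (S1) with $(1-\delta)^2\eps$.

At a node of $T_2(x)$, the new core contains the old one and has at most $w$ sites. As the node was not blocked, $p$ holds a live state there. This is item~1. Now let $\tau$ be live in $\C'$, and take a row that witnesses $P_\tau\ne\emptyset$. The restriction of $\tau$ to the old core of this row is in $\Live$. This is item~2.

\textbf{Item 3.} Condition (S1) holds in both cases. For odd $\kappa$ the columns are unchanged, so (S3) is inherited by item~2. We obtain (S2) by applying Lemma~\ref{lem:prune}(1) to the sets $P_\tau$ of the live states. For even $\kappa$ the rows are unchanged and all live states are in $\Live$, so (S2) is inherited. We obtain (S3) by applying Lemma~\ref{lem:prune}(1) to the sets $Y_\tau$ of all extensions of live states. In both cases the states concerned extend states in $\Live$. By \eqref{eq:ext} their weight is at most $(1+\delta)\omega(\Live)$.
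\end{proof}

The danger is that agents withdraw to places where the tip cannot be moved. We prevent this by forbidding fewer than $B$ children of each word beforehand. Since the load may grow to $R$, we can afford this for every color. This is the step that needs $k$ to be smaller than $d$.

\begin{proposition}\label{prop:weight}
Every regular and flexible configuration of height $h\ge1$ has weight at least $(B/2)^h$.
\end{proposition}

\begin{proof}
We use induction on $h$. Suppose that a regular and flexible configuration of height $h$, with stem $s$, has weight less than $(B/2)^h$. For $\kappa=0,\dots,k+1$ we construct a flexible configuration $\C_\kappa$ with stem $s$ and stage $\kappa$ that
\begin{itemize}
\item is $((1-\delta)^{2\kappa}\eps_h,\ (1-3\delta)^\kappa\theta_h)$-stable,
\item has load at most $((D-h)(k+1)+\kappa)B$, and
\item has weight less than $(1+\delta)^\kappa(B/2)^h$.
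\end{itemize}
All these loads are at most $D(k+1)B\le R$. So $\C_{k+1}$ will contradict Lemma~\ref{lem:end}. Since $k+1\le R$, the stability parameters never fall below $\eps_h/2=\eps_{h-1}$ and $\theta_h/2$, and $(1+\delta)^{k+1}<2$.

For $\C_0$ take the given configuration, with stage $0$. Now let $\C_\kappa$ be given, with $\kappa\le k$ and stability parameters $(\eps,\theta)$.

\medskip\noindent\textbf{1. Forbidding words.}
Consider the patterns $\varphi$ that extend the pattern of a live state of $\C_\kappa$. For each of them we define an \emph{extreme} state, among the states $\tau=(\varphi,g)$ whose label begins with $s$:
\begin{itemize}
\item for odd $\kappa$, the one with the lexicographically largest $g$ such that $Y_\tau$ is dense;
\item for even $\kappa$, the one with the lexicographically smallest $g$ such that $P_\tau$ is dense.
\end{itemize}
A pattern with no such $\tau$ has no extreme state. The definition refers only to the side that does not change in this round.

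For a word $s'$ beginning with $s$, let $W(s')$ be the total weight of the patterns whose extreme state has a label beginning with $s'$. Call $s'\ne s$ \emph{heavy} if $W(s')\ge(B/2)^{D-|s'|}$, and \emph{light} otherwise. By \eqref{eq:ext}, $W(s)<2(B/2)^h$. So $s$ and all light words have fewer than $B$ heavy children. Forbid these children, and call the result $\C$. Then every prefix of an allowed label that is longer than $s$ is light.

Let $\Live$ be the set of live states of $\C$. As $\C$ is still flexible, Lemma~\ref{lem:end} gives $\omega(\Live)\ge1$. The label of an extreme state is heavy, since weights are at least $1$. So no live state is extreme. Live states are dense on both sides. Hence, for odd $\kappa$, each live $\tau$ forms a split $(\tau,\tau')$ with the extreme state $\tau'$ of its pattern. We may therefore apply Lemma~\ref{lem:retreat} to $\C$, and obtain $G$ and $\C'$.

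Call an agent in $G$ \emph{mobile} if, in $\C'$, there is a split $(\tau,\tau')$ at level $|s|+1$ such that
\begin{itemize}
\item for odd $\kappa$, the agent is in $P_\tau$ and $Y_{\tau'}$ is dense;
\item for even $\kappa$, the agent is in $Y_{\tau'}$ and $P_\tau$ is dense.
\end{itemize}

\medskip\noindent\textbf{2. Almost all agents are mobile.}
Apply Lemma~\ref{lem:retreat}(3) to the agents that are not mobile, with $\theta'=\theta_{h-1}$. The resulting configuration $\mathcal F$ is $(\eps_{h-1},\theta_{h-1})$-stable and has load at most $(D-h+1)(k+1)B$. We show that it has no live state.

Suppose that it has one, with label $\ell$. For each prefix $s'$ of $\ell$ that is longer than $s$, we prove the following by induction on $|s'|$.
\begin{quote}
$(\dagger)$\ If the label of a live state of $\mathcal F$ begins with $s'$, then so does the label of the extreme state of its pattern.
\end{quote}
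This extreme state exists, by Lemma~\ref{lem:retreat}(2) and since live states of $\mathcal F$ are dense on both sides. For $|s'|=|s|+1$, a counterexample to $(\dagger)$ would form a split at level $|s|+1$ with its extreme state. The agents that hold it would be mobile, which they are not.

Assume $(\dagger)$ for $s'$. Let $\mathcal F(s')$ be $\mathcal F$ with its stem lengthened to $s'$. This configuration is regular and has height $D-|s'|<h$. By $(\dagger)$ its weight is at most $W(s')$. As $s'$ is light,
\begin{equation}\label{eq:light}
\text{the weight of $\mathcal F(s')$ is less than }(B/2)^{D-|s'|}.
\end{equation}
If $|s'|<D$, the induction hypothesis on the height shows that $\mathcal F(s')$ is not flexible. So each of its live states agrees with its extreme state at level $|s'|+1$ as well, for otherwise the two would witness flexibility. This gives $(\dagger)$ for the next prefix.

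For $s'=\ell$, statement \eqref{eq:light} says that $\mathcal F(\ell)$ has weight less than $1$. But it has a live state. This contradiction shows that $\mathcal F$ has no live state.

By Lemma~\ref{lem:retreat}(1), any agent left in $\mathcal F$ would hold a live state. So all agents that are not mobile were deleted in forming $\mathcal F$. By \eqref{eq:total}, their measure is at most $2\theta_{h-1}R^{2D}$. Together with the exceptional tables, if $\kappa$ is odd, they have measure at most
\begin{equation}\label{eq:loss}
3\theta_{h-1}R^{2D}=3\theta_hR^{-D}\le\delta\theta.
\end{equation}

\medskip\noindent\textbf{3. The next configuration.}
By (S2) or (S3), the agents that hold a live state of $\C$ have measure at least $\theta\,\omega(\Live)$. By \eqref{eq:loss} and $\omega(\Live)\ge1$, the mobile agents have measure at least $(1-\delta)\theta\,\omega(\Live)$. Apply Lemma~\ref{lem:retreat}(3) to them with $\theta'=(1-3\delta)\theta$, and let $\C_{\kappa+1}$ be the result. It has the required stage, stability and load. Its weight is as required by Lemma~\ref{lem:retreat}(2) and \eqref{eq:ext}.

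This last step deletes measure at most $(1+\delta)(1-3\delta)\theta\,\omega(\Live)\le(1-2\delta)\theta\,\omega(\Live)$. So mobile agents of measure at least $\delta\theta$ remain. Each holds a state that witnesses its mobility, and there are at most $R^{2D}$ states. By \eqref{eq:loss}, one such state is held by agents of measure at least $\theta_{h-1}\ge\theta_0$. So $\C_{\kappa+1}$ is flexible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
Under assumption \eqref{eq:assume}, Lemma~\ref{lem:initial} gives a regular and flexible configuration of height $D$. Its weight is at least $(B/2)^D$ by Proposition~\ref{prop:weight}. This contradicts \eqref{eq:total}.
\end{proof}

\section{Related work}\label{sec:related}

The requirement of soundness for all ownership structures is due to Huth, Kuo and Piterman \cite{HKP}. They build on the Rabin index of word automata \cite{Wagner,CM} and keep the graph fixed. For word automata, and for the modal $\mu$-calculus \cite{Bradfield}, the index hierarchy is strict regardless of size. For a finite arena that hierarchy collapses once the size is large enough, so any strictness result has to be quantitative. Programs are the game form of monotone Boolean equation systems, with colors for the blocks of least and greatest fixed points. Theorem~\ref{thm:program} is thus also a trade-off between size and alternation for such systems.

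The closest lower bound we know is that of Czerwi\'nski, Daviaud, Fijalkow, Jurdzi\'nski, Lazi\'c and Parys \cite{CDFJLP}. They use universal trees to prove a quasi-polynomial bound for safety automata, even nondeterministic ones, that accept all even words and reject \emph{every} word that violates the parity condition. Parys \cite{Parys} examines Lehtinen's construction as a separator with parity acceptance. The exponent in Corollary~\ref{cor:automata} is smaller than that of \cite{CDFJLP} by a factor of order $\log\log d$. However, our automata may keep $d^{1-\eps}$ colors and need only reject odd words, and Theorem~\ref{thm:main} assumes no automaton at all.

One cannot get Theorem~\ref{thm:main} by first removing the colors of a translation with the constructions of \cite{CJKLS,JL}. For $k=d^{\Omega(1)}$ this raises a polynomial size to a power of order $\log d$. As $d^{O(\log d)}$ nodes always suffice for index $1$, even an optimal lower bound for index $1$ would then give only a polynomial bound.

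Several of our tools come from monotone circuit complexity. Playing a positive input against a negative one is due to Karchmer and Wigderson \cite{KW}. The selectors are the index gadget of Raz and McKenzie \cite{RM}. Cores and the deletion of small sets follow the lifting theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS}. Lemma~\ref{lem:tip}(2) is a sunflower-type argument as in \cite{LMMPZ}, proved with Janson's inequality as in \cite{Rossman}, and meager sets are modeled on the small sets of Talagrand \cite{Talagrand}. Exchanging a column at a split is a form of the fooling-set argument for equality, a gadget used for formula lower bounds in \cite{dRMNPRV}. The lower bounds just cited concern acyclic computations. The stability conditions and the argument of Section~\ref{sec:colors} are what allow us to treat cycles and colors.

\section{Conclusions}\label{sec:conclusions}

We extended the Rabin index of a parity game by letting the graph grow, while still requiring soundness for all ownership structures. For the arenas $A_d$, polynomial growth lowers the index by at most a polylogarithmic factor. Lowering it to $d^{1-\eps}$ already takes quasi-polynomial size. The same holds for deterministic separating automata with parity acceptance.

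Two gaps remain. We do not know whether the factor $\log\log d$ in the exponent is necessary for $d^{1-\eps}$ colors. And our bound says nothing when $d/k$ is a small power of $\log d$. In particular, it leaves open whether the index of every arena can be halved at polynomial cost.

\end{document}
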